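# The Optimal Reward for Multi-Drafter Speculative Decoding Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-drafter speculative decoding (SD) lets a bandit choose the drafter in each round. The bandit maximizes a reward, while latency depends on the number of rounds. We ask which reward makes low bandit regret imply fast decoding on arbitrary text, and determine the answer exactly. For draft length $N$, a logarithmic reward keeps every no-regret policy within a factor $L(N+2)$ of the best drafter, where $L$ is the piecewise-linear binary logarithm. No reward computed from a round does better, whereas block divergence can lose the entire factor $N+1$. We also give a harmonic variant whose stopping time regret is $\tilde O(\sqrt{KB})+O(V)$ for $K$ drafters and $B$ tokens, when acceptance rates stay bounded away from one and drift by a total of $V$.

## 1 Introduction

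In SD, a small drafter proposes $N$ tokens and the target model checks them in one pass (Leviathan et al., 2023; Chen et al., 2023). MetaSD (Kim et al., 2026) keeps a pool of drafters and selects among them with a bandit. Its authors treat the reward as a design choice. They show that under i.i.d. alignment, any reward that ranks the best drafter first gives logarithmic regret. They prefer block divergence (BD) to block efficiency (BE) because it is less noisy, and they suggest EXP3 for changing environments.

Without the i.i.d. assumption, the reward also decides which drafter the bandit settles on. The bandit compares drafters at the positions where its own rounds begin, and those positions depend on its earlier choices. We therefore ask: **which reward turns a regret guarantee into the best latency guarantee?**

*Table 1: Guarantees on the expected number of rounds. Here $\tau^\star$ is that of the best drafter, and $K,N,\varepsilon$ are fixed.*

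| Method | Assumption | Rounds |
|---|---|---|
| MetaSD-UCB, UCBSpec | stationary alignment | $\tau^\star+O(\log B)$ |
| EXP3Spec | lengths fixed in advance for each round | $\tau^\star+O(\sqrt B)$ |
| **Logarithmic reward** | none | $(1+\varepsilon)L(N+2)\,\tau^\star+O(1)$ |
| **Harmonic reward** | none | $(\log_2(N+1)+26)\,\tau^\star+\tilde O(\sqrt B)$ |
| **Harmonic reward** | token-level drift $V$ | $\tau^\star+\tilde O(\sqrt B)+O(V)$ |

We contribute the following.

- **Optimal reward:** For every $N$, we find the best latency factor that any reward can certify, and a reward that attains it (**Section 2**).
- **Tight analysis of EXP3:** EXP3 achieves this factor with an additive term independent of $B$, and it suffers this factor on some texts (**Section 3.2**).
- **Extensions:** Holding a drafter for a fixed number of rounds, however large, leaves the factor asymptotically unchanged. Holding it until its first rejection gives square-root regret under drift (**Section 3.3**).

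## 2 Problem statement

### 2.1 Motivation

Reward and latency differ for two reasons. First, a sum over rounds gives extra weight to passages where the current drafter is slow. Second, a competitor is tested where the current drafter has just stopped, and these positions can be atypical.

The first effect suggests a logarithm. If the current drafter advances $u$ tokens per round and a competitor advances $v$, each round wastes $1-u/v\le\ln v-\ln u$ rounds. We show that a logarithm is also the optimal response to the second effect.

### 2.2 Problem formulation

**Decoding model.** The target $p$ and the drafters $q_1,\dots,q_K$, with $K\ge2$, are arbitrary autoregressive models. Greedy decoding is the case of point masses. Put $M=N+1\ge2$.

A round of speculative sampling emits $\ell=N_{acc}+1\in\{1,\dots,M\}$ tokens, where $N_{acc}$ counts the accepted draft tokens. A policy uses drafter $a_t$ in round $t$ and has then emitted $s_t$ tokens, with $s_0=0$. It stops at $\tau=\min\{t:s_t\ge B\}$. We write $\tau_j$ for the stopping time of always using drafter $j$.

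**Lemma 1 (Miss sets).** *All policies can be coupled using random sets $S_1,\dots,S_K\subseteq\mathbb N$, so that a round of drafter $i$ started after $s$ tokens has length*
$$\ell_i(s)=\min\{M,G_i(s)\},\qquad G_i(s)=\min\{k\ge1:s+k\in S_i\}.$$

*Proof.* Draw a text $x\sim p$ and independent uniforms $U_n$. Put $n\in S_i$ if $U_n>q_i(x_n\mid x_{<n})/p(x_n\mid x_{<n})$. Given the past, $x_n=y$ and $n\notin S_i$ has probability $\min(p,q_i)(y)$, while $x_n=y$ and $n\in S_i$ has probability $(p-q_i)_+(y)$. These are the probabilities of emitting $y$ by acceptance and by correction. The $M$-th (bonus) token has law $p$. Rounds end at stopping times, so the argument applies to each round in turn. ∎

We call the elements of $S_i$ the *misses* of drafter $i$.

**Rewards.** The *transcript* of a round consists of the draft, both models' distributions along the draft, and the emitted tokens. For every $i$ and $s$, we complete the coupling by drawing the rest of the transcript from its conditional law.

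A *reward* is any bounded function $r$ of the transcript, and $r_i(s)$ is its value for drafter $i$ started at $s$. BE is $(\ell-1)/N$. BD is the average of $1-d_{TV}(p,q_i)$ over the $N$ contexts along the draft. The quantity a bandit controls is
$$R_j=\mathbb E\sum_{t=1}^{\tau}\big(r_j(s_{t-1})-r_{a_t}(s_{t-1})\big).$$

**Definition 1 (Price of a reward).** Fix $N$. Consider sequences of instances and policies with a fixed number of drafters, $B\to\infty$, and $\max_jR_j\le o(B)$. The *price* of $r$ is the supremum over such sequences of
$$\limsup\ \frac{\mathbb E\tau}{\min_j\mathbb E\tau_j}.$$

The price is at most $M$, because $B/M\le\tau\le B$ for every policy.

### 2.3 Logarithmic length as a reward

**Definition 2 (Logarithmic reward).** For integers $m\ge0$ and $2^m\le x\le2^{m+1}$, let $L(x)=m+(x-2^m)/2^m$. Set
$$r^{\log}=\tfrac12L(\ell),\qquad \rho=L(N+2).$$

The function $L$ is Mitchell's (1962) approximation to $\log_2$, and $\rho\le\log_2(N+2)$.

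**Theorem 1 (Optimal reward).** *For every $N\ge1$, the smallest price of any reward is exactly $\rho$.*

*(a) With $r=r^{\log}$, every instance, policy and drafter $j$ satisfy, on every realization,*
$$\tau\le\rho\,\tau_j+\sum_{t=1}^{\tau}\big(r_j(s_{t-1})-r_{a_t}(s_{t-1})\big)+1.$$

*(b) Every reward has price at least $\rho$. One periodic greedy instance with two drafters witnesses this for all rewards at once.*

*(c) BE has price at least $\sqrt{2M}-3/2$. For $N\ge2$, BD has price $M$.*

The proof is in Appendix C.2. By part (b), the logits of the verification pass cannot improve on the accepted length in the worst case. At MetaSD's default $N=5$, the optimal price is $2.75$ and that of BD is $6$.

**Closest works.** Kim et al. (2026) exhibit two policies that BD regret and stopping time rank in opposite orders. Zhao and Cai (2026) show that training a parallel drafter for accepted length can be suboptimal, because that objective ignores where later rounds start. We quantify the mismatch for online selection and minimize it over all rewards. Appendix B discusses further work.

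## 3 Method

### 3.1 Algorithm

We use EXP3 (Auer et al., 2002) as it appears in MetaSD. A *step* is one round, except in Section 3.3.

> **Algorithm 1: EXP3 with a reward in $[0,r_{\max}]$ and parameter $\gamma\in(0,1]$**
>
> Set $w_i=1$ for all $i$. While fewer than $B$ tokens have been emitted:
> 1. Draw $a$ with probabilities $P_i=(1-\gamma)w_i/\sum_kw_k+\gamma/K$.
> 2. Run one step with drafter $a$ and observe its reward $r$.
> 3. Multiply $w_a$ by $\exp\big(\gamma r/(KP_ar_{\max})\big)$.

### 3.2 Stopping time bounds for EXP3

**Theorem 2.** *(a) Let $0<\varepsilon<1$. With $r^{\log}$, $r_{\max}=\rho/2$ and $\gamma=\varepsilon/\rho$, every instance satisfies*
$$(1-\varepsilon)\,\mathbb E\tau\le\rho\min_j\mathbb E\tau_j+\frac{\rho^2K\ln K}{2\varepsilon}+1.$$

*(b) Let the reward be any function $\varphi(\ell)\in[0,1]$ with $\varphi(M)>\varphi(1)$, and take $r_{\max}=1$. Suppose $\gamma\to0$ and $\gamma B\to\infty$. For every $\rho'<\rho$ and all large $B$, some greedy instance with two drafters has $\mathbb E\tau\ge\rho'\tau_2$.*

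Part (a) holds at any temperature, and its tuning does not depend on $B$. Part (b) shows that a standard learner actually pays the price. The proof is in Appendix C.3.

### 3.3 Extensions to longer steps

**Fixed batches.** When actions affect later rewards, the usual remedy is to repeat each action many times (Arora et al., 2012). Let a step consist of $h$ rounds with one drafter, and let the reward be any bounded function of the $h$ transcripts. Define $R_j$ by summing over steps.

**Theorem 3.** *For every $h\ge1$, the smallest price lies between $\log_2M-\log_2\log_2M-2$ and $\rho+1$.*

So the optimal price is $(1+o(1))\log_2N$, uniformly in $h$ (Appendix D.1).

**Drifting alignment.** Kim et al. (2026) leave open the analysis of distribution changes that occur at token positions rather than between rounds. We use the following model.

**Assumption 1.** The vectors $(\mathbf 1\{n\in S_i\})_{i\le K}$ are independent across positions $n$, and $\mathbb P(n\notin S_i)=\alpha_{i,n}\le\bar\alpha<1$. The total drift is $V=\sum_{n<B}\max_i|\alpha_{i,n+1}-\alpha_{i,n}|$.

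Even one change defeats the usual rewards.

**Proposition 1.** *Use one-round steps, with BD or any strictly increasing function of $\ell$ as the reward. Suppose $\gamma\to0$ and $\gamma B\to\infty$. For every $N$, there are instances satisfying Assumption 1, with fixed $\bar\alpha$ and a single change point, on which $\mathbb E\tau-\min_j\mathbb E\tau_j=\Omega(B)$.*

We therefore let a step be a *streak*: the chosen drafter is kept until its first miss. Bonus tokens are also tested, by the rule in Lemma 1, and are emitted whatever the outcome. The test needs one drafter evaluation and no target call. We declare all positions $n\ge B$ to be misses of every drafter, which changes no stopping time.

**Definition 3 (Harmonic reward).** A streak of $G$ tokens uses $C(G)=\lceil G/M\rceil$ rounds. Its reward is
$$\mathcal H(G)=1-C(G)+\sum_{k=1}^{G-1}\frac{C(k)}k.$$

For a streak of one round, this is $1+\frac12+\dots+\frac1{N_{acc}}$.

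**Theorem 4.** *Run Algorithm 1 on streaks with reward $\mathcal H$, $r_{\max}=2+\ln B$ and $\gamma=\min\{1,\sqrt{K\ln K/B}\}$. Put $\Gamma=3(2+\ln B)\sqrt{KB\ln K}$.*

*(a) Under Assumption 1,*
$$\mathbb E\tau-\min_j\mathbb E\tau_j\le\Gamma+\frac{16(V+1)}{(1-\bar\alpha)^3}.$$

*(b) On every instance, $\mathbb E\tau\le(\log_2M+26)\min_j\mathbb E\tau_j+\Gamma$.*

The algorithm needs neither $V$ nor $\bar\alpha$, and it keeps square-root regret for $V$ up to order $\sqrt B$. The factor in (b) is asymptotically optimal among streak rewards, because every streak in the instance of Theorem 1(b) is a single round. The proofs are in Appendices D.2 and D.3.

## 4 Worked example

Table 2 shows the hard instance for $N=5$. Drafter 2 misses at the multiples of 6. Drafter 1 repeats the displayed pattern every 24 tokens.

*Table 2: Round lengths from the positions where drafter 1 starts its rounds.*

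| Start $s$ | 5 | 8 | 10 | 11 | 14 | 16 | 17 | 21 | 22 | 23 | 27 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\ell_1(s)$ | 3 | 2 | 1 | 3 | 2 | 1 | 4 | 1 | 1 | 4 | 2 |
| $\ell_2(s)$ | 1 | 4 | 2 | 1 | 4 | 2 | 1 | 3 | 2 | 1 | 3 |

The two rows are permutations of each other, so every reward gives them the same total. Yet drafter 1 needs 11 rounds per period and drafter 2 needs 4. The ratio is $11/4=L(7)$.

## 5 Discussion

**Choosing a reward.** Our results are compatible with the variance advantage of BD under i.i.d. alignment. BD gains its extra samples from positions after the first rejection. When alignment depends on context, those samples describe text that is never emitted, and Theorem 1(c) exploits this.

**Uniqueness of the harmonic reward.** Theorem 4(a) rests on inequality (5) below. Applying it in both orders forces the mean reward to have derivative $-c'(a)/(1-a)$, where $c(a)$ is the number of rounds per token at acceptance rate $a$. Comparing power series then shows that $\mathcal H$ is the only function of streak length satisfying (5), up to an additive constant.

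## Limitations

We count target calls, ignore KV-cache switching costs, and compare with the best fixed drafter. We report no experiments. The upper bounds assume that a drafter's prediction depends only on the preceding tokens, which excludes EAGLE-style heads.

The lower bounds concern reward design and EXP3. They do not cover every selector, or rewards that depend on earlier steps. For example, batching by token position avoids the multiplicative loss, although the standard analysis then gives an additive term of order $B^{2/3}$. We do not claim that the dependence on $V$ or $\bar\alpha$ is optimal.

## A Overview of appendix

Appendix B reviews earlier work. Appendix C proves the results for one-round steps, and Appendix D treats batches and drift.

## B Related work

**Speculative decoding.** Hou et al. (2025) analyze UCBSpec under stationary means. Their EXP3Spec analysis assumes a table of accepted lengths, indexed by drafter and round, that is fixed in advance. A fixed text generally gives no such table, since the position in round $t$ depends on the policy.

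Liu et al. (2026) evaluate every drafter on the verified text, a viewpoint that Lemma 1 shares. Their regret bounds concern acceptance statistics averaged over positions rather than stopping time. Huang et al. (2026) bound wall-time regret under stationary means. Qian et al. (2026) relate online drafter training to speedup, assuming i.i.d. positions within a round.

**Bandits and games.** Definition 1 is modeled on the price of total anarchy (Blum et al., 2008). Optimizing it over rewards parallels utility design (Paccagnan et al., 2020), and our one-step inequalities play the role of smoothness (Roughgarden, 2015). Using log-rates to control ratios of rates is familiar from proportional fairness (Kelly et al., 1998).

Lemma 4, and the device of giving an arm an early lead, come from the study of mean-based learners by Braverman et al. (2018). The drift measure follows Besbes et al. (2014), who obtain a $T^{2/3}$ rate over $T$ rounds against a stronger, changing benchmark.

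## C Proofs

### C.1 Basic lemmas

**Lemma 2.** *For $x,y\ge1$ and $z\ge0$,*
$$1+\tfrac12L(x)+\tfrac12L(y)\le L(x+y),\qquad L(x+z)\le L(x)+L(1+z).$$

*Proof.* $L$ is increasing and concave, with $L(1)=0$ and $L(2x)=L(x)+1$. The first inequality is concavity at the midpoint of $x$ and $y$. The second holds because $L(x+z)-L(x)$ is nonincreasing in $x$. ∎

**Lemma 3.** *If Algorithm 1 takes $T$ steps, then $R_j\le r_{\max}\,(2\gamma\,\mathbb ET+K\ln K/\gamma)$.*

*Proof.* Let $x_{i,t}\in[0,1]$ be the scaled rewards, and let $\hat x_{i,t}=x_{i,t}\mathbf 1\{a_t=i\}/P_{i,t}$. The proof of Theorem 3.1 in Auer et al. (2002) shows that, on every realization,
$$\sum_{t\le T}x_{a_t,t}\ge(1-\gamma)\sum_{t\le T}\hat x_{j,t}-\frac{K\ln K}\gamma-\frac{(e-2)\gamma}K\sum_{t\le T}\sum_i\hat x_{i,t}.$$
Condition on all miss sets and transcripts. Then $x_{i,t}$ and the event $\{T\ge t\}$ are determined before $a_t$ is drawn. Hence $\mathbb E\sum_{t\le T}\hat x_{i,t}=\mathbb E\sum_{t\le T}x_{i,t}\le\mathbb ET$. Take expectations and use $e-1\le2$. ∎

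**Lemma 4.** *Take $K=2$, one-round steps, $r_{\max}=1$, $\gamma\to0$ and $\gamma B\to\infty$. Let $Z_t=\sum_{u\le t}(r_1-r_2)(s_{u-1})$. For fixed $\zeta>0$, the expected number of rounds with $a_t=2$ and $Z_{t-1}\ge\zeta B$ is $o(B)$.*

*Proof.* Let $\hat Z_t=\sum_{u\le t}(\hat x_{1,u}-\hat x_{2,u})$. The martingale $\hat Z-Z$ has at most $B$ increments, each of conditional variance at most $4/\gamma$. By Doob's maximal inequality, $\max_t|\hat Z_t-Z_t|\le\zeta B/2$ except with probability at most $16/(\zeta^2\gamma B)=o(1)$. Whenever $\hat Z_{t-1}\ge\zeta B/2$, drafter 2 has probability at most $\gamma/2+e^{-\gamma\zeta B/4}=o(1)$. ∎

### C.2 Proof of Theorem 1

**Upper bound (a).** Let $b_0=0$ and $b_{k+1}=b_k+\ell_j(b_k)$ be the trajectory of drafter $j$. Define
$$k(s)=\min\{k:b_k>s\},\qquad D(s)=b_{k(s)}-s\in[1,M].$$
The map $s\mapsto s+\ell_j(s)$ is nondecreasing, and $s\ge b_{k(s)-1}$. Therefore $\ell_j(s)\ge D(s)$.

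Consider a round of the policy from $s$ to $s'=s+\ell$, and put $n=k(s')-k(s)$. Then
$$\ell+D(s')=b_{k(s')}-s\le D(s)+nM.\tag{1}$$
Since $L(1+M)=\rho$, Lemma 2 gives
$$1+\tfrac12L(\ell)+\tfrac12L(D(s'))\le L(D(s)+nM)\le L(D(s))+n\rho.$$
Using $D(s)\le\ell_j(s)$, we obtain
$$1\le n\rho+\tfrac12\big[L(D(s))-L(D(s'))\big]+\tfrac12\big[L(\ell_j(s))-L(\ell)\big].\tag{2}$$

Sum (2) over the first $\tau-1$ rounds. We have $k(0)=1$ and $s_{\tau-1}<B\le b_{\tau_j}$, so the values of $n$ total at most $\tau_j-1$. The middle terms telescope to at most $\rho/2$. Adding the final round to the sum of reward differences lowers that sum by at most $\rho/2$. Together these give (a).

**Scripted instances.** Take the vocabulary $\{0,1\}$ and a target that always outputs 0. Given a set $S$, the *scripted* drafter outputs 1 at position $n$ exactly when $n\in S$ and all earlier tokens are 0. Its miss set is $S$.

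A round of length $\ell\le N$ has draft $0^{\ell-1}10^{N-\ell}$, and a round of length $M$ has draft $0^N$. So the transcript, and hence every reward, is a function of $\ell$ alone.

**Lower bound (b).** Let $S_2$ be the multiples of $M$, and choose $m$ with $2^m\le M+1<2^{m+1}$. Each string $\omega\in\{0,1\}^{m+1}$ defines a *block* as follows.

Start from $z_0=M+1$. While $z_{k-1}\ge2$, split it into $\lfloor z_{k-1}/2\rfloor$ and $\lceil z_{k-1}/2\rceil$. The bit $\omega_k$ decides which part is $y_k$, and the other part is $z_k$. The process ends at some $z_J=1$, and then $y_1+\dots+y_J=M$.

Drafter 1 first misses at position $M-1$. Its subsequent gaps between misses are $y_1,\dots,y_J$, block after block, cycling through all $\omega$. A full cycle has $W=2^{m+1}M$ tokens.

Consider the policy that always uses drafter 1. Each block starts at $s\equiv-1\pmod M$, where $\ell_2(s)=1=z_J$. After $k$ rounds of the block, with $1\le k<J$, we have $s\equiv-z_k$ and $z_k\le M$, so $\ell_2(s)=z_k$. Thus drafter 1 obtains the lengths $y_1,\dots,y_J$, while drafter 2 would obtain a permutation of $z_1,\dots,z_J$.

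For uniform $\omega$, condition on $\omega_1,\dots,\omega_{k-1}$ with $z_{k-1}\ge2$. Then $y_k$ and $z_k$ have the same law. Hence the two multisets of lengths coincide over a full cycle, and $\max_jR_j=O(1)$ for every reward.

It remains to count rounds. By induction, $z_k$ is the floor or ceiling of $(M+1)/2^k$ for $k\le m$, and its mean is $(M+1)/2^k$. Thus $J\ge m$, $z_m\in\{1,2\}$ and $J=m+z_m-1$. The mean of $J$ is
$$m+\frac{M+1}{2^m}-1=\rho.$$
So $\tau_1=\rho B/M+O(1)$, whereas $\tau_2=\lceil B/M\rceil$.

**BE and BD (c).** Keep $S_2$, and again always use drafter 1.

For BE, let $n$ be the largest integer with $n(n+1)/2\le M$, so that $n\ge\sqrt{2M}-3/2$. Let $S_1$ consist of the residues $-n,\dots,-1$ modulo $M$. In each period, drafter 1 uses $n$ rounds of total length $M$. From the same starts, the lengths of drafter 2 total $n(n+1)/2\le M$. Hence $R_2\le O(1)$, and the price is at least $n$.

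For BD, script drafter 1 with $S_1=\mathbb N$. It always drafts $10^{N-1}$, so its BD is $(N-1)/N$ and $\tau_1=B$. Modify drafter 2 to output 1 whenever its context contains a 1. Its miss set is unchanged, and its BD is $(\ell_2(s)-1)/N$. Over $M$ consecutive starts this averages $1/2\le(N-1)/N$. Hence $R_2\le O(1)$, and the price is $M$. ∎

### C.3 Proof of Theorem 2

**Part (a).** Lemma 3 gives $R_j\le\varepsilon\,\mathbb E\tau+\rho^2K\ln K/(2\varepsilon)$. Substitute this into the expectation of Theorem 1(a).

**Part (b).** Fix a small $\delta>0$. Put $s_*=\lfloor\delta B\rfloor$ and $\Delta=\varphi(M)-\varphi(1)$. Up to position $s_*$, drafter 2 misses everywhere and drafter 1 misses only at $s_*$. After that, use the instance of Theorem 1(b), shifted by $s_*$.

Every trajectory visits $s_*$ and takes at least $s_*/M$ rounds to get there. All but at most $M$ of these rounds add $\Delta$ to $Z$. With $\zeta=\Delta\delta/(3M)$, we therefore have $Z\ge2\zeta B$ on arrival, for large $B$.

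Call a cycle *disturbed* if drafter 2 emits one of its tokens. Each round of drafter 2 disturbs at most two cycles. Cycles are delimited by misses of drafter 1, so a completed undisturbed cycle is decoded exactly as in Appendix C.2 and contributes 0 to $Z$. Any other cycle contributes at least $-W$, as do the initial $M-1$ tokens. After $n$ uses of drafter 2 beyond $s_*$,
$$Z\ge2\zeta B-W(2n+2).\tag{3}$$

By Lemma 4 and Markov's inequality, with probability $1-o(1)$ drafter 2 is used only $o(B)$ times while $Z\ge\zeta B$. On this event, induction with (3) shows that $Z\ge\zeta B$ in every round after $s_*$. So only $o(B)$ cycles are disturbed, and
$$\mathbb E\tau\ge(1-\delta)\rho B/M-o(B),\qquad\tau_2\le\delta B+B/M+1.$$
Taking $\delta$ small completes the proof. ∎

## D Extended scenarios

### D.1 Fixed batches: proof of Theorem 3

**Upper bound.** Reward a step that advances $A\in[h,hM]$ tokens by $\frac12L(A/h)$. Let $b_k$ be the position of drafter $j$ after $kh$ rounds, and define $k(s)$ and $D(s)$ as before. Put $\tilde D=\max\{1,D/h\}$. By monotonicity, a step of drafter $j$ from $s$ advances at least $h\tilde D(s)$ tokens.

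With $I=\mathbf 1\{D(s')<h\}$, inequality (1) becomes
$$A/h+\tilde D(s')\le\tilde D(s)+nM+I.$$
Lemma 2 then gives (2) for the lengths divided by $h$, with $\tilde D$ in place of $D$ and $n\rho+I$ in place of $n\rho$.

Step endpoints are at least $h$ apart, so $I=1$ at most once for each value of $k(s')$. Summing as before, the number of steps is at most $(\rho+1)\lceil\tau_j/h\rceil+1$ plus the sum of reward differences. Hence the price is at most $\rho+1$.

**Lower bound.** Let $m=\lfloor\log_2(M/\log_2M)\rfloor$. We may assume $m\ge1$, since otherwise the bound is trivial.

For $y\le hM$, let *pattern $y$* consist of $y-1$ positions without a miss, followed by $h-\lceil y/M\rceil+1$ misses. It takes exactly $h$ rounds and has length
$$A(y)=y+h-\lceil y/M\rceil\in[h,\ y+h-1].$$
On scripted instances, $y$ determines all $h$ transcripts.

Set $y_1=1$ and $y_{k+1}=y_k+A(y_k)$ for $k\le m$. By induction, $y_k+h-1\le2^{k-1}h$, so all the patterns are defined. Let $Q=\sum_{k\le m}A(y_k)=y_{m+1}-1\le2^mh$.

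In each period of $Q$ tokens, drafter 2 misses the first $h$ positions, and drafter 1 follows the patterns $y_m,y_{m-1},\dots,y_1$. The steps of drafter 1 then start at distances $y_1,y_m,\dots,y_2$ from the next miss of drafter 2. In each case that miss begins a run of $h$ misses, so drafter 2 would produce the patterns $y_1,y_m,\dots,y_2$. Always using drafter 1 therefore has regret $O(1)$ for every reward.

Drafter 1 uses $mh$ rounds per period. Drafter 2 uses at most $h+Q/M\le h(1+1/m)$. The ratio is at least $m^2/(m+1)\ge m-1$. ∎

### D.2 One change point: proof of Proposition 1

Scale the reward to $[0,1]$. Let the target always output 0, and let drafter $i$ output 0 at position $n$ with probability $\alpha_{i,n}$ in every context.

At a constant rate $a$, the mean round length is $\mu(a)=1+a+\dots+a^N$, and the mean reward is a strictly increasing polynomial in $a$. Write the mean reward as $f(\theta)$, where $\theta=\ln\mu(a)$. Since $\ln\mu$ is not a polynomial, $f$ is not affine. Choose $\theta_1,\theta_2\in(0,\ln M)$ with $f'(\theta_1)>f'(\theta_2)>0$.

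Give drafters 1 and 2 the log-speeds $(\theta_1+\epsilon,\theta_1)$ in a first phase and $(\theta_2,\theta_2+\epsilon)$ in a second. Put $\Delta_k=f(\theta_k+\epsilon)-f(\theta_k)$. For small fixed $\epsilon$, we can choose $n_1,n_2=\Theta(B)$ in a fixed ratio with
$$e^\epsilon<n_2/n_1<\Delta_1/\Delta_2.$$
The phases contain $n_1e^{\theta_1+\epsilon}$ and $n_2e^{\theta_2}$ tokens, up to rounding.

By Azuma's inequality, with probability $1-o(1)$ both $s_t$ and $Z_t$ stay within $o(B)$ of the sums of their conditional mean increments. Only $O(1)$ rounds are affected by the boundary. So for every policy:

- phase 1 lasts at least $n_1-o(B)$ rounds, with drift $+\Delta_1$ in $Z$;
- phase 2 lasts at most $n_2+o(B)$ rounds, with drift $-\Delta_2$.

Since $n_1\Delta_1>n_2\Delta_2$, for each small $\zeta>0$ we have $Z\ge\zeta B$ in all but $\zeta B/\Delta_1+o(B)$ rounds. Apply Lemma 4 and let $\zeta\to0$. Drafter 2 is then used $o(B)$ times in expectation, so $\mathbb E\tau=n_1+n_2+o(B)$.

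On the other hand, $\mathbb E\tau_2=n_1e^\epsilon+n_2e^{-\epsilon}+o(B)$. This is smaller by $\Omega(B)$ because $n_2/n_1>e^\epsilon$. ∎

### D.3 Streaks: proof of Theorem 4

Let $H_n$ be the $n$-th harmonic number, with $H_0=0$. Writing $\{\cdot\}$ for the fractional part,
$$\mathcal H(G)=\sum_{k<G}\frac{C(k)-k/M}k+\Big\{\frac{G-1}M\Big\}.\tag{4}$$
So $0\le\mathcal H(G)\le2+\ln B$ for $G\le B$. Lemma 3 gives $R_j\le\Gamma$ when $\gamma<1$, and this bound is trivial when $\gamma=1$.

**Constant rates.** Let $c(a)=1/\mu(a)=(1-a)/(1-a^M)$. Then $0<c\le1$. Also $0\le-c'=\mu'/\mu^2\le1$, because $\mu^2$ dominates $\mu'$ coefficientwise.

If $\mathbb P_a(G>k)=a^k$, then
$$\mathbb E_aC(G)=\frac1{1-a^M}=\frac{c(a)}{1-a}.$$
The increments $\mathcal H(k+1)-\mathcal H(k)=C(k)/k-\mathbf 1\{M\mid k\}$ lie in $[-1,1]$. Summing them,
$$\psi(a):=\mathbb E_a\mathcal H(G)=\sum_{k\ge1}\frac{C(k)}ka^k+1-\frac{c(a)}{1-a}.$$
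Since $\sum_kC(k)a^{k-1}=c(a)/(1-a)^2$, differentiation gives $\psi'(a)=-c'(a)/(1-a)$. The function $1/(1-z)$ is increasing, so for $a,b\in[0,1)$ in either order,
$$\psi(b)-\psi(a)=\int_a^b\frac{-c'(z)}{1-z}\,dz\ \ge\ \frac{c(a)-c(b)}{1-a}.\tag{5}$$

**Drifting rates (a).** Set $\alpha_{i,n}=0$ for $n\ge B$, and let $\sigma_n=\max_i|\alpha_{i,n+1}-\alpha_{i,n}|$. Then $\sum_n\sigma_n\le V+1$. Define
$$v_k(s)=\sum_{n=s+1}^{s+k}\sigma_n,\qquad e(s)=\sum_{k\ge1}k\bar\alpha^{k-1}v_k(s).$$
Each $\sigma_n$ appears in $v_k(s)$ for at most $k$ values of $s$. Therefore
$$\sum_{s\ge0}e(s)\le(V+1)\sum_{k\ge1}k^2\bar\alpha^{k-1}\le\frac{2(V+1)}{(1-\bar\alpha)^3}.\tag{6}$$

Fix $s<B$ and drafters $i,j$. Put $a=\alpha_{i,s+1}$ and $b=\alpha_{j,s+1}$. Comparing products factor by factor gives
$$|\mathbb P(G_i(s)>k)-a^k|\le k\bar\alpha^{k-1}v_k(s).$$
Both $C$ and $\mathcal H$ have increments bounded by 1. By the tail-sum formula, their means at $G_i(s)$ are within $e(s)$ of their means at the constant rate $a$. The same holds for $G_j(s)$ and $b$.

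Next let $F_i(s)=\sum_{n=1}^{G_i(s)}c(\alpha_{j,s+n})$. Its mean is $\sum_{k\ge0}\mathbb P(G_i(s)>k)\,c(\alpha_{j,s+k+1})$. Since $c\le1$ and $c$ is 1-Lipschitz, this mean is within $2e(s)$ of $c(b)/(1-a)$. Hence
$$\Big|\mathbb E\big[C(G_i(s))-F_i(s)\big]-\frac{c(a)-c(b)}{1-a}\Big|\le3e(s).\tag{7}$$
Combining (5) and (7),
$$\mathbb E\big[C(G_i(s))-F_i(s)\big]\le\mathbb E\big[\mathcal H(G_j(s))-\mathcal H(G_i(s))\big]+5e(s).$$

The algorithm uses only past misses and its own randomness, so this inequality holds conditionally at the start of each streak. Streaks partition $\{1,\dots,B\}$ and have distinct starts. With $F=\sum_{n\le B}c(\alpha_{j,n})$, summation gives
$$\mathbb E\tau-F\le R_j+5\sum_se(s).$$
Applying (7) with $i=j$ along the streaks of drafter $j$ gives $\mathbb E\tau_j-F\ge-3\sum_se(s)$. Subtract and use (6) to obtain (a).

**Arbitrary text (b).** Let $\eta(x)=H_{\min(x,M)-1}$ and $\kappa=1/(2\ln2)<3/4$. For $x\le M$ we have $\mathcal H(x)=\eta(x)$. For $x>M$, equation (4) gives
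$$H_M-1\le\mathcal H(x)\le\eta(x)+x/M.$$
We also use $H_{y-1}-H_{x-1}\ge\ln(y/x)$ for integers $y\ge x\ge1$.

Consider a streak of length $g$ from $s$. Put $d=G_j(s)$, $d'=G_j(s+g)$ and
$$X=\kappa\big[\mathcal H(d)-\eta(g)+\eta(d)-\eta(d')\big].$$
If $g<d$, then $d=g+d'$. There are four cases.

1. If $g\ge d$, then $X\ge-2\kappa H_{M-1}\ge-\log_2M-2$.
2. If $g<d\le M$, then $X\ge\kappa\ln\big(d^2/(gd')\big)\ge\kappa\ln4=1$.
3. If $g<d$, $d>M$ and $g\le M/12$, then $X\ge\kappa(\ln12-1)>1$.
4. If $g<d$, $d>M$ and $g>M/12$, then $X\ge-\kappa\ge1-21g/M$.

In all cases, $1\le X+21g/M+(\log_2M+3)\mathbf 1\{g\ge d\}$. Using $C(g)\le1+g/M$ and $\mathcal H(g)\le\eta(g)+g/M$, we get
$$C(g)\le\kappa\big[\mathcal H(d)-\mathcal H(g)\big]+\kappa\big[\eta(d)-\eta(d')\big]+\frac{23g}M+(\log_2M+3)\mathbf 1\{g\ge d\}.$$

Sum over streaks. The lengths total $B\le M\tau_j$. A streak with $g\ge d$ contains a miss of drafter $j$, and there are at most $\tau_j$ such misses in $\{1,\dots,B\}$. The $\eta$ terms telescope to at most $1+\ln B$. Therefore
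$$\mathbb E\tau\le(\log_2M+26)\,\mathbb E\tau_j+\kappa(\Gamma+1+\ln B).$$
Since $1+\ln B\le\Gamma/3$ and $\kappa<3/4$, the last term is at most $\Gamma$. ∎
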